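# Statistical Inference for Explainable Boosting Classifiers with Many Features: Sharp Thresholds at $n^{7/9}$ and $n^{4/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable boosting machine (EBM) for a binary outcome writes the log-odds as a sum of $p$ univariate shape functions, which are interpreted through their plots. We determine how large $p$ can be before these plots can no longer be estimated. We allow dependent features with a known distribution and assume no sparsity. For Lipschitz shape functions with bounded total signal, the minimax error for one shape function is
$$n^{-1/3}+\min\{1,\ p^{3/5}n^{-4/5}\},$$
up to a factor $n^{o(1)}$ on the second term. The univariate rate, with valid confidence intervals, therefore survives until $p\approx n^{7/9}$, and consistency survives until $p\approx n^{4/3}$. Both thresholds lie beyond $p\approx n^{2/3}$, where consistent prediction becomes impossible. Our estimator is an exactly debiased polynomial version of LogitBoost. The same argument estimates each coefficient of a dense $d$-dimensional logistic regression with error $n^{-1/2}+n^{o(1)}\sqrt d/n$, under any known isotropic sub-Gaussian design.

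## 1 Introduction

Glass-box models are meant to be read. When an Explainable Boosting Machine (Lou et al., 2012; Nori et al., 2019) is trained on a binary outcome, what is read is a generalized additive model (GAM),
$$\mathbb P(Y=1\mid X=x)=\sigma\Big(f_0+\sum_{k=1}^p f_k(x_k)\Big),\qquad \sigma(y)=\frac1{1+e^{-y}}.$$
The analyst plots each shape function $f_k$ and draws conclusions about feature $k$.

Fang et al. (2026) put frequentist error bars on such plots. They treat least squares regression, derive central limit theorems for Boulevard-regularized EBMs, and give a mean squared error of $O(pn^{-2/3})$. They leave discrete outcomes open.

Their bound also raises a second question. It is uninformative once $p$ reaches $n^{2/3}$, and one of their datasets ($n=1994$, $p=127$) is already near that scale. Beyond it, the additive predictor cannot be estimated consistently. *Can the plots still be right when the fitted model cannot be?*

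For regression with independent features, they can for every $p$, since the other features merely add noise. Binary outcomes are different. Signal that is left unexplained attenuates the log-odds of every feature, even under independence (Gail et al., 1984). To put one plot on the correct scale, we must account for $p-1$ functions whose sum we cannot learn.

Existing inference for GAMs keeps $p$ fixed (Horowitz and Mammen, 2004) or, for regression, assumes sparsity (Gregory et al., 2021). Results for dense logistic models (Sur and Candès, 2019; Chen et al., 2024) concern linear log-odds, and rest on Gaussian features or a Gaussian approximation. Neither approach applies here.

**Our contributions.**

- **Minimax Theory.** We find the exact minimax exponent for a shape function at every growth rate of $p$. The upper and lower bounds both hold for each design in a broad class of dependent distributions.
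- **Frequentist Inference.** We prove a central limit theorem with an explicit variance. It gives confidence intervals of essentially univariate length for $p\le n^{7/9-\epsilon}$. All $p$ plots are simultaneously consistent for $p\le n^{4/3-\epsilon}$.
- **Debiasing without a Consistent Fit.** We bound the derivatives of every order of the boosting map, using only moment inequalities for the features. This also removes the Gaussian structure from dense logistic regression with a known design.

These results concern what is statistically possible. The estimator is explicit, but we do not have a polynomial-time implementation.

## 2 Setup and Notation

We observe i.i.d. pairs $(X_i,Y_i)_{i=1}^n$ in $[0,1]^p\times\{0,1\}$. The features have density $\mu$ with marginals $\mu_k$, and $\|\cdot\|_q$ is the $L^q(\mu)$ norm. An additive function is written $h(x)=h_0+\sum_k h_k(x_k)$ with $\mathbb E h_k(X_k)=0$. We set
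$$\|h\|^2=h_0^2+\sum_{k\ge1}\|h_k\|_2^2,\qquad |h|_\infty=\max_{k\ge1}\sup|h_k|,\qquad \|h\|_+=\|h\|+|h|_\infty .$$

**Assumption 2.1 (Additive Lipschitz Classification).** $\mathbb P(Y=1\mid X)=\sigma(f(X))$, where $f$ is additive, each $f_k$ is $L$-Lipschitz, and $\|f\|\le M$.

The bound on $\|f\|$ keeps the class probabilities from degenerating as $p$ grows. Any mixture of strong and weak features is allowed.

**Assumption 2.2 (Design).** There is a constant $\Lambda\ge1$ such that:

- (a) $\log\mu$ is $\Lambda$-Lipschitz in each coordinate separately;
- (b) $\Lambda^{-1}\|h\|\le\|h\|_2\le\Lambda\|h\|$ for every additive $h$;
- (c) $\|h\|_q\le\Lambda(\sqrt q\,\|h\|+q|h|_\infty)$ for every additive $h$ and $q\ge2$.

Condition (b) rules out concurvity without requiring orthogonality. Condition (c) is Bernstein's inequality. Both hold whenever $\mu$ is bounded above and below by positive constants, as in Fang et al. (2026). All three hold for independent features and for Markov chains with Lipschitz log-densities (Appendix A).

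The density $\mu$ is known, except in Corollary 4.5. Constants $c,C$ depend only on $L,M,\Lambda$, and $n$ is assumed larger than such a constant.

## 3 Algorithms

**Bin space.** Divide each feature into $m$ bins of equal width. Let $V$ be the space of additive functions whose components are constant on bins, with the inner product belonging to $\|\cdot\|$. Its reproducing kernel is the aggregated feature kernel
$$K(x,x')=1+\sum_{k=1}^p\left(\frac{\mathbf 1\{x_k'\in I(x_k)\}}{\mathbb P(X_k\in I(x_k))}-1\right),$$
where $I(x_k)$ is the bin containing $x_k$. With $\varphi(x)=K(x,\cdot)$, we have $\langle\varphi(x),h\rangle=h(x)$ for $h\in V$.

Define $\mathbf SF=\mathbb E[F(X)\varphi(X)]$. This operator fits an intercept and one centered histogram tree per feature to $F$. The data enter only through
$$Z_i=(Y_i-\tfrac12)\varphi(X_i)+\tfrac12 .$$
These vectors satisfy
$$\mathbb EZ_i=\ell:=\mathbf S\sigma(f),\qquad \operatorname{Var}\langle Z_i,h\rangle\le C\|h\|^2. \tag{1}$$

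**Boosting as a polynomial.** The first algorithm is LogitBoost (Friedman et al., 2000), run on all features in parallel, with $\sigma$ replaced by a polynomial. For a sufficiently large constant $C_1$, take
$$m=\lceil(n^2p)^{1/5}\rceil,\qquad \lambda=\Lambda^{-2},\qquad R=\log^6n,$$
$$J=\lceil C_1R\log n\rceil,\qquad B=\lceil C_1\log n\rceil,\qquad T=\lceil C_1\log\log n\rceil.$$
Let $s$ be the degree-$J$ truncation of the Chebyshev series of $\sigma$ on $[-2R,2R]$.

> **Algorithm 1: Polynomial LogitBoost**
>
> 1. **Input:** $t\in V$. **Init:** $g\leftarrow0$.
> 2. For each stage $\tau=1,\dots,2T$:
>    - Set $u\leftarrow0$.
>    - Apply $u\leftarrow u+\lambda\big(t-\mathbf S[s(g)+s'(g)u]\big)$, once if $\tau\le T$ and $B$ times if $\tau>T$.
>    - Set $g\leftarrow g+u$.
> 3. **Output:** $\Phi(t)\leftarrow g$.

A stage multiplies the degree in $t$ by at most $BJ$. Hence $\Phi$ is a polynomial of degree at most
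$$\mathcal D=(BJ)^{2T}=\exp\{O((\log\log n)^2)\}.$$
This is far below $n$, so $\Phi(\ell)$ has an unbiased estimator.

> **Algorithm 2: Debiased Shape Function**
>
> 1. **Input:** a feature $k$, a point $x$, and an interval $\mathcal I\ni x$ of width $w$ that is a union of bins.
> 2. Let $a=\mathbf 1\{x_k\in\mathcal I\}/\mathbb P(X_k\in\mathcal I)-1\in V$, so that $\langle a,h\rangle=\mathbb E[h_k(X_k)\mid X_k\in\mathcal I]$.
> 3. Expand $\langle a,\Phi(t)\rangle=\sum_{j\le\mathcal D}\langle P_j,t^{\otimes j}\rangle$ with symmetric tensors $P_j$.
> 4. **Output:**
> $$\widehat f_k(x)=\sum_{j\le\mathcal D}\binom nj^{-1}\sum_{i_1<\dots<i_j}\langle P_j,Z_{i_1}\otimes\dots\otimes Z_{i_j}\rangle .$$

**Comparison to vanilla EBMs.** An ordinary EBM reuses its observations in every round, so each observation's noise is multiplied by itself. Algorithm 2 removes all such products. Unlike a one-step correction, it needs no consistent preliminary fit.

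## 4 Theory

**Warmup: Where the exponents come from.** This paragraph is heuristic. Suppose the other features are independent and individually weak, with total variance $v$. The marginal curve of feature 1 is then approximately $\mathbb E\sigma(f_0+f_1(x)+\sqrt v\,N)$, with $N$ standard normal. An error in $v$ produces an error of the same order in $f_1$.

Binning hides an amount $p/m^2$ of this variance. The rest is a squared norm in dimension $pm$, whose estimation incurs noise $\sqrt{pm}/n$. The two errors balance at
$$\rho=p^{3/5}n^{-4/5}.$$
Our main result shows that this rate is correct without independence or weakness.

**Theorem 4.1 (Minimax Rate).** *Let $\omega_n=\exp\{C_2(\log\log n)^2\}$ for a sufficiently large constant $C_2$. For every $p$, every design satisfying Assumption 2.2, every $k$ and every $x\in[0,1]$,*
$$c\big(n^{-1/3}+\min\{1,\rho\}\big)\le\inf_{\widehat\theta}\sup_f\big(\mathbb E(\widehat\theta-f_k(x))^2\big)^{1/2}\le C\big(n^{-1/3}+\min\{1,\omega_n\rho\}\big).$$
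*The supremum is over Assumption 2.1. When $\omega_n\rho\le1$, Algorithm 2 with $w\asymp n^{-1/3}$ attains the upper bound.*

For $p=n^\gamma$, this gives three regimes.

| Growth of $p$ | Minimax error |
|---|---|
| $\gamma<7/9$ | of order $n^{-1/3}$ |
| $7/9\le\gamma<4/3$ | $n^{-(4-3\gamma)/5+o(1)}$ |
| $\gamma\ge4/3$ | of order $1$ |

The lower bound applies to all methods, including vanilla EBMs with any tuning.

**Theory for Algorithm 1.** Let $\bar f\in V$ be obtained by replacing each $f_k$ with its conditional mean on each bin. For $h\in V$, let $[h]$ be $m$ times the largest jump of a component between adjacent bins. Call an input $\ell\in V$ *$\beta$-accurate* if
$$\|\ell-\mathbf S\sigma(\bar f)\|_+\le C\beta,\qquad[\ell]\le C,\qquad n^{-1}\le\beta\le\log^{-4}n .$$
When $\omega_n\rho\le1$, the vector in (1) is $\rho$-accurate by Lemma C.2. In the next two results, $p\le n^{4/3}$.

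**Proposition 4.2 (Convergence).** *If $\ell$ is $\beta$-accurate, then $\|\Phi(\ell)-\bar f\|_+\le C\beta$.*

Write $H_gh=\mathbf S[\sigma'(g)h]$ for the Hessian of the logistic risk. Tensors carry the Hilbert–Schmidt norm.

**Proposition 4.3 (Derivatives of Boosting).** *Let $\ell$ be $\beta$-accurate, and let $a\in V$ satisfy $|\langle a,h\rangle|\le\|h\|_+$ for all $h\in V$. Write $\langle a,\Phi(\ell+v)\rangle=\sum_j\langle D_j,v^{\otimes j}\rangle$ with symmetric $D_j$. There is $\kappa_n=\exp\{O((\log\log n)^2)\}$ such that*
$$\|D_j\|^2\le C\big\{\kappa_n(\sqrt{pm}+m)\big\}^j\quad(j\ge1),\qquad \|\Phi'(\ell)-H_{\bar f}^{-1}\|_{\rm op}\le\kappa_n\beta .$$

This is the main step. Although $V$ has dimension about $pm$, each derivative costs only about $\sqrt{pm}$ in squared norm. The proof arranges for $K$ to be evaluated only at two independent points. There it has size $\sqrt{pm}$, whereas on the diagonal it has size $pm$.

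**A Central Limit Theorem.** Put $\nu_k(x)=\mathbb E[\sigma'(f(X))\mid X_k=x]$.

**Theorem 4.4 (Asymptotic Normality).** *Suppose $p\le n^{4/3}$ and $nw(w+\omega_n\rho)^2\to0$. Along any sequence of designs, functions, features and points satisfying Assumptions 2.1 and 2.2,*
$$2\nu_k(x)\sqrt{nw\,\mu_k(x)}\,\big(\widehat f_k(x)-f_k(x)\big)\xrightarrow{d}\mathcal N(0,1).$$

**Two extensions.** For independent features, the design need not be known.

**Corollary 4.5 (Unknown Marginals).** *Suppose the features are independent, with unknown densities whose logarithms are $\Lambda$-Lipschitz. Then $f_k(x)$ can be estimated with root mean squared error at most $C\{(\log n/n)^{1/3}+\omega_n\rho\}$, uniformly under Assumption 2.1.*

**Corollary 4.6 (Dense Logistic Regression).** *Let $X\in\mathbb R^d$ have any known law with $\mathbb EXX^\top=I$ and $\|u^\top X\|_q\le\Lambda\sqrt q\,\|u\|$ for all $u$ and $q\ge2$. Suppose $\mathbb P(Y=1\mid X)=\sigma(\theta^\top X)$ with $\|\theta\|\le M$. For every unit vector $a$, the value $a^\top\theta$ can be estimated with root mean squared error at most $C(n^{-1/2}+\omega_n\sqrt d/n)$.*

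## 5 Inference and Computation

**Confidence Intervals.** Split the sample into a fixed number $G\ge2$ of equal groups and run Algorithm 2 on each. By Theorem 4.4, the Student interval formed from the $G$ estimates has asymptotic coverage $1-\alpha$, uniformly over the model. This device (Ibragimov and Müller, 2010) avoids estimating $\nu_k$.

- For $p\le n^{7/9-\epsilon}$, any allowed width $w=o(n^{-1/3})$ works. The length can exceed $n^{-1/3}$ by an arbitrarily slowly growing factor.
- For $n^{7/9}\le p\le n^{1-\epsilon}$, the width $w\asymp(n\omega_n^3\rho^2)^{-1}$ exceeds $1/m$ and gives length $n^{o(1)}\rho$.

**Simultaneous Accuracy.** Let $p\le n^{4/3}$. Take the median over $C\log n$ groups at $n$ equally spaced points per feature, and interpolate linearly. Theorem 4.1, Hoeffding's inequality and a union bound give, with probability at least $1-1/n$,
$$\max_k\sup_x|\widehat f_k(x)-f_k(x)|\le C\{(\log n/n)^{1/3}+\omega_n\rho\log n\}.$$
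Every plot can thus be recovered even when $p\gg n$.

**Computation.** Direct evaluation of Algorithm 2 takes $n^{O(\mathcal D)}$ operations once the required integrals against $\mu$ are available. We report no numerical experiments.

## 6 Conclusion

In an additive classifier, the shape functions remain estimable well after the predictions have ceased to be. They keep the univariate rate up to about $n^{7/9}$ features, and remain consistently estimable up to about $n^{4/3}$.

Three questions remain open: whether $\omega_n$ can be removed, whether these rates are attainable in polynomial time, and what the thresholds are when the dependence is entirely unknown.

## A Notations and Design Examples

In Appendices C–E we take $p\le n^{4/3}$, so that $m\le2n^{2/3}$ and $pm\le2n^2$. We use two even moment orders,
$$r=2\lceil\log n\rceil,\qquad q=2rJ\asymp\log^8n .$$
For a bin $I$ of feature $k$, $\mathbb E[\cdot\mid I]$ denotes conditioning on $X_k\in I$. A *cell* is a product of $p$ bins.

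Assumption 2.2(a) has three immediate consequences.

- **(A1)** The marginal density of $X_k$, and its conditional density given the other features, have $\Lambda$-Lipschitz logarithms. They take values in $[e^{-\Lambda},e^\Lambda]$.
- **(A2)** If $F$ does not depend on $x_k$, then $\mathbb E[|F|\mid X_k]\le e^{2\Lambda}\mathbb E|F|$.
- **(A3)** The conditional densities of the other features given $X_k=x$ and given $X_k=x'$ have ratio at most $e^{2\Lambda|x-x'|}$. In particular, $\mathbb E[Y\mid X_k=x]$ and $\nu_k(x)$ are $C$-Lipschitz.

**Examples.** For independent features, conditions (b) and (c) follow from orthogonality and Bernstein's inequality. For a density bounded above and below, compare variances and moments with those under the uniform law.

Now consider a Markov chain whose initial and transition log-densities are uniformly Lipschitz in their arguments. The transition densities are bounded above and below. Doeblin's contraction then gives $\sup|\mathbb E[h_j\mid X_k]|\le C\vartheta^{j-k}\|h_j\|_2$ for $j>k$, with $\vartheta<1$. The Doob martingale of $h$ therefore has increments at most $C|h|_\infty$ and total conditional variance at most $C\|h\|^2$. This gives the upper bound in (b), and Freedman's inequality gives (c).

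For the lower bound in (b), condition on the even-indexed features. The others are then independent, so $\operatorname{Var}h\ge c\sum_{k\text{ odd}}\|h_k\|_2^2$. Exchange the two roles and average.

## B Additional Literature

**GAMs.** Stone (1986) established univariate rates for fixed $p$, and Horowitz and Mammen (2004) proved an oracle property with a link function. Gregory et al. (2021) treat inference in sparse additive regression. Ferrere et al. (2026) study minimax additive regression under unknown dependent designs.

**Dense models.** Dicker (2014) and Kong and Valiant (2018) estimate signal strength without estimating coefficients, using inner products between independent observations. The latter also treat logistic models with Gaussian features.

Chen et al. (2024) is closest to Corollary 4.6. They obtain root-$n$ inference for $d\asymp n$ under Gaussian designs with known covariance, and universality under further conditions on the coefficients and the design. Corollary 4.6 needs no such conditions, at the price of the factor $\omega_n$ and of computation. Verzelen and Gassiat (2018) show that knowledge of the design matters for dense linear models with $d\gg n$.

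**Techniques.** Unbiased estimation of polynomial approximations goes back to Ibragimov et al. (1986) and Lepski et al. (1999), and is related to higher order influence functions (Robins et al., 2008). The seminorm in Appendix E is a complete bipartite graph norm (Hatami, 2010). Random signed bumps are the classical lower bound construction for quadratic functionals (Birgé and Massart, 1995).

## C Binning

**Lemma C.1 (Norms in Bin Space).** *For $h\in V$ and $F\in L^r$,*
$$\|\mathbf SF\|_+\le C\|F\|_r,\qquad \|h\|_+\le C\|h\|_r,\qquad \|\mathbf S(Fh)\|\le C\|F\|_r\|h\| .$$

*Proof.* By duality, $\|\mathbf SF\|\le\Lambda\|F\|_2$. Each bin has probability at least $c/n$, so Hölder's inequality gives $|\mathbb E[F\mid I]|\le C\|F\|_r$. Since $(\mathbf SF)_k(I)=\mathbb E[F\mid I]-\mathbb EF$, the first claim follows.

For the second, write $h_k(I)=\mathbb E[h\mid I]-\mathbb E[h-h_k\mid I]$ and use (A2) and Assumption 2.2(b).

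For the third, let $h,h'\in V$ be unit vectors. We have $\sup|hh'|\le\sup_xK(x,x)\le Cn^2$. Hence
$$\mathbb E|Fhh'|\le\|F\|_r\,\|hh'\|_1^{1-1/r}(\sup|hh'|)^{1/r}\le C\|F\|_r.\qquad\square$$

**Lemma C.2 (Binning Bias).** *For $\psi\in\{\sigma,\sigma'\}$ and every cell,*
$$\big|\mathbb E[\psi(f)\mid\text{cell}]-\psi(\bar f)\big|\le Cp/m^2\le C\rho .$$
*Consequently $\|\mathbf S\sigma(f)-\mathbf S\sigma(\bar f)\|_+\le C\rho$. Also $[\mathbf S\sigma(f)]\le C$.*

*Proof.* Put $\zeta_k=f_k-\bar f_k$ and $\zeta=\sum_k\zeta_k$, so that $|\zeta_k|\le L/m$. By (A1), the marginal and conditional laws of $X_k$ within a bin have density ratio $1+O(1/m)$. The mean of $\zeta_k$ given its bin and all other features is therefore $O(m^{-2})$.

Conditionally on the cell, this gives $|\mathbb E\zeta|\le Cp/m^2$ and
$$\mathbb E\zeta^2=\sum_k\mathbb E\zeta_k^2+\sum_k\mathbb E[\zeta_k(\zeta-\zeta_k)]\le Cpm^{-2}(1+\mathbb E|\zeta|).$$
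Since $p/m^2\le1$, we obtain $\mathbb E\zeta^2\le Cp/m^2$. A second order Taylor expansion proves the first claim.

The operator $\mathbf S$ depends only on cell averages, so Lemma C.1 gives the second. The last follows from (A3). $\square$

## D Finite Sample Convergence

### D.1 Contraction

**Lemma D.1.** *For each constant $M_1$ there are constants $\vartheta<1$ and $C_*\ge1$ with the following property. If $g\in V$ and $\|g\|_+\le M_1$, then $I-\lambda H_g$ has operator norm at most $\vartheta$, both for $\|\cdot\|$ and for $\|\cdot\|_*=|\cdot|_\infty+C_*\|\cdot\|$.*

*Proof.* For every $g$ we have $0\preceq\lambda H_g\preceq I$. We first bound $H_g$ from below.

Let $\|h\|=1$ and $y\ge1$. Put $v_k=h_k\mathbf 1\{|h_k|>y\}$ and $v=\sum_kv_k$. Then $\sum_k\mathbb E|v_k|\le1/y$. After recentering, $h-v$ has $\|h-v\|\le3$ and $|h-v|_\infty\le2y$, so $\|h-v\|_4\le Cy$.

Let $E=\{|g|>z\}$ with $z\ge2M_1$. By (A2), we have $\mathbb P(E\mid X_k)\le C/z^2$, and $\mathbb E|v_kv_l|\le C\,\mathbb E|v_k|\,\mathbb E|v_l|$ for $k\ne l$. Therefore
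$$\mathbb E[h^2\mathbf 1_E]\le2\mathbb E[(h-v)^2\mathbf 1_E]+2\mathbb E[v^2\mathbf 1_E]\le C\big(y^2/z+z^{-2}+y^{-2}\big).$$
Choose $y$ and then $z$ so that this is at most $1/(2\Lambda^2)$ and $\mathbb P(E\mid X_k)\le1/2$. Then $\langle h,H_gh\rangle\ge\sigma'(z)/(2\Lambda^2)$, which proves contraction in $\|\cdot\|$.

For any $h\in V$, (A2) gives
$$(H_gh)_k(I)=\mathbb E[\sigma'(g)\mid I]\,h_k(I)+O(\|h\|).$$
The coefficient of $h_k(I)$ lies in $[\sigma'(z)/2,1/4]$. Thus $|h-\lambda H_gh|_\infty\le(1-c)|h|_\infty+C\|h\|$. Taking $C_*$ large completes the proof. $\square$

### D.2 The Polynomial Link

Call $g$ *admissible* if $\|g\|_q\le R/10$.

**Lemma D.2.** *If $g$ is admissible, then for all $j\ge0$,*
$$\|s^{(j)}(g)-\sigma^{(j)}(g)\|_{2r}\le Cj!\,2^jn^{-10},\qquad \|s^{(j)}(g)\|_{2r}\le Cj!\,2^j .$$
*Moreover, $h+e$ is admissible whenever $h,e\in V$ satisfy $\|h\|\le C$, $[h]\le\log n$ and $\|e\|_+\le\log^{-3}n$.*

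*Proof.* The function $\sigma$ is analytic and bounded on $|\operatorname{Im}z|\le2$. The ellipse with foci $\pm2R$ and minor semiaxis $y$ has Bernstein parameter $\varrho_y=\exp(\operatorname{arcsinh}(y/2R))$. The $j$th Chebyshev coefficient of $\sigma$ is thus $O(\varrho_2^{-j})$ (Trefethen, 2013, Theorem 8.1).

Inside the ellipse with $y=1$, it follows that
$$|s-\sigma|\le C\sum_{j>J}(\varrho_1/\varrho_2)^j\le CRe^{-cJ/R}\le n^{-10}.$$
This ellipse contains the complex $\frac12$-neighborhood of $[-R,R]$. Since $|s|\le2$ on $[-2R,2R]$, Bernstein's growth inequality gives $|s(z)|\le2(1+|z|/R)^J$ everywhere.

Cauchy's estimate on discs of radius $\frac12$ now shows that, for real $y$,
$$|s^{(j)}(y)-\sigma^{(j)}(y)|\le Cj!\,2^j\big\{n^{-10}+(3|y|/R)^J\big\}.$$
For admissible $g$, we have $\|(3|g|/R)^J\|_{2r}=(3\|g\|_q/R)^J\le n^{-10}$. Together with $|\sigma^{(j)}|\le Cj!\,2^j$, this proves both bounds.

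For the last claim, let $y_k=\sup|h_k|$. Centering gives $y_k\le\log n$. The bound on the jumps shows that $|h_k|\ge y_k/2$ on a set of probability at least $cy_k/\log n$. Hence $\sum_ky_k^3\le C\log n$.

The components with $y_k>y$ therefore contribute at most $Cy^{-2}\log n$ to $|h|$. Apply Assumption 2.2(c) to the rest, with $y=(\log n/q)^{1/3}$:
$$\|h\|_q\le C(y^{-2}\log n+\sqrt q+qy)\le C\log^{17/3}n .$$
Also $\|e\|_q\le Cq\|e\|_+\le C\log^5n$. Both bounds are $o(R)$. $\square$

For admissible $g$ with $\|g\|_+\le M_1$, put
$$\widetilde Hh=\mathbf S[s'(g)h],\qquad A=I-\lambda\widetilde H .$$
By Lemmas C.1 and D.2, $\widetilde H-H_g$ has operator norm at most $n^{-9}$ for both $\|\cdot\|$ and $\|\cdot\|_+$. After slightly enlarging $\vartheta$, Lemma D.1 gives
$$\|A^bh\|\le\vartheta^b\|h\|,\qquad\|A^bh\|_+\le C\vartheta^b\|h\|_+ . \tag{2}$$

### D.3 Proof of Proposition 4.2

We also show that every stage iterate $g$ is admissible, with $\|g\|_+\le M_1$ for a constant $M_1$ that does not depend on $C_1$.

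**The first $T$ stages.** We argue by induction. If $g$ is admissible, the next iterate is $g^+=g+\lambda(\ell-\mathbf S\sigma(g))$, up to an error $O(n^{-10})$ in $\|\cdot\|_+$. Thus
$$g^+-\bar f=(I-\lambda\bar H)(g-\bar f)+O(\beta),\qquad \bar H=\int_0^1H_{\bar f+y(g-\bar f)}\,dy, \tag{3}$$
with the error measured in $\|\cdot\|_+$. Since $0\preceq\lambda\bar H\preceq I$, we get $\|g-\bar f\|\le M+CT\beta\le M+1$ throughout.

Next, fix a bin $I$ of feature $k$ and let $y=g_0+g_k(I)$. One stage changes $y$ by
$$\lambda\big(\mathbb E[\sigma(\bar f)\mid I]-\mathbb E[\sigma(g)\mid I]\big)+O(\beta).$$
By (A2), the first expectation lies in $[c,1-c]$, and $\mathbb E[|g-y|\mid I]\le C$. Once $|y|$ exceeds a constant, the change therefore has the opposite sign to $y$. It always has size at most 2. Hence $|y|\le C$ throughout, which gives $\|g\|_+\le M_1$. We choose $M_1\ge\|\bar f\|_+$.

Finally, let $\Delta$ be a jump of $g_k$ between adjacent bins. By (A3), the corresponding jump of $\mathbf S\sigma(g)$ is $z\Delta+O(1/m)$ for some $z\in[0,1/4]$. Since $[\ell]\le C$, it follows that $[g^+]\le[g]+C$. Thus $[g^+]\le CT\le\log n$, and $g^+$ is admissible by Lemma D.2. This closes the induction.

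Lemma D.1 now applies to (3). After $T$ stages,
$$\|g-\bar f\|_+\le C(\vartheta^T+\beta)\le\log^{-3}n .$$

**The last $T$ stages.** Suppose $e=\bar f-g$ has $\varepsilon=\|e\|_+\le\log^{-3}n$. Then $g$ is admissible, because $[\bar f]\le2L$. The inner iterates satisfy
$$u_{b+1}-e=A(u_b-e)+\lambda\big(\ell-\mathbf Ss(g)-\widetilde He\big).$$
By Taylor's theorem and Lemmas C.1 and D.2, the last bracket has $\|\cdot\|_+$ norm at most $C(\beta+\|e\|_{2r}^2)\le C(\beta+r^2\varepsilon^2)$. Using (2) and $\vartheta^B\le1/n$, we get
$$\|g^+-\bar f\|_+\le C(\beta+r^2\varepsilon^2)\le\max\{2C\beta,\ \varepsilon^{5/4}\}.$$
The hypothesis on $\varepsilon$ is preserved. As $(5/4)^{T-1}\ge\log n$, the last two iterates are both within $C\beta$ of $\bar f$. $\square$

Since $u_b=\lambda\sum_{i<b}A^i(\ell-\mathbf Ss(g))$, we have also shown that
$$\|u_b\|_+\le C\ \text{ in every stage},\qquad \|u_b\|_+\le Cr\beta\ \text{ in the last stage}. \tag{4}$$

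## E Limiting Distribution

### E.1 A Two-Point Seminorm

Let $X'$ be an independent copy of $X$. For a function $F$ with values in a Euclidean space, define
$$N_r(F)=\big\|\langle F(X),F(X')\rangle\big\|_r^{1/2},$$
and likewise for other even orders. For scalar $F$, this equals $\|F\|_r$.

**Lemma E.1.** *All orders below are even integers.*

1. *$N_r$ is a seminorm, and symmetrizing a tensor-valued function does not increase it.*
2. *If $\sum_i1/r_i\le1/r$, then $N_r(F_1\otimes\dots\otimes F_j)\le\prod_iN_{r_i}(F_i)$.*
3. *Let $r_1\le r_2$, and let $\mathcal T$ be linear with $\|\mathcal Th\|_{r_2}\le\kappa\|h\|_{r_1}$ on the span of the coordinates of $F$. Applying $\mathcal T$ coordinatewise, $N_{r_2}(\mathcal TF)\le\kappa N_{r_1}(F)$.*

*Proof.* Since $r$ is even, Cauchy–Schwarz gives
$$\|\langle F(X),G(X')\rangle\|_r^r=\langle\mathbb EF^{\otimes r},\mathbb EG^{\otimes r}\rangle\le N_r(F)^rN_r(G)^r .$$
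Expanding $N_r(F+G)^2$ now yields the triangle inequality. Symmetrization is an average of isometries of the target space, each of which preserves $N_r$. This proves part 1. Part 2 is Hölder's inequality on the product space.

For part 3, put $\chi(x,x')=\langle F(x),F(x')\rangle$. Writing the outer norm first,
$$\|\mathcal T_x\mathcal T_{x'}\chi\|_{r_2}\le\kappa\|\mathcal T_{x'}\chi\|_{L^{r_2}_{x'}L^{r_1}_x}\le\kappa\|\mathcal T_{x'}\chi\|_{L^{r_1}_xL^{r_2}_{x'}}\le\kappa^2\|\chi\|_{r_1}.$$
The middle step is Minkowski's integral inequality. $\square$

For fixed $x'$, the function $K(\cdot,x')=\varphi(x')$ is additive, with $\|\varphi(x')\|\le C\sqrt{pm}$ and $|\varphi(x')|_\infty\le Cm$. Assumption 2.2(c) gives
$$N_q(\varphi)^2=\|K(X,X')\|_q\le Cq(\sqrt{pm}+m). \tag{5}$$

### E.2 Proof of Proposition 4.3

**Derivatives of all orders.** Run Algorithm 1 with input $t=\ell+v$. Every function it produces has a finite expansion
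$$F(x)=F^\circ(x)+\delta F(x),\qquad \delta F(x)=\sum_{j\ge1}\langle F_j(x),v^{\otimes j}\rangle,$$
with symmetric $F_j$. Here $F^\circ$ is the value at $v=0$. Define
$$\mathcal M_r(F)=\sum_{j\ge1}N_r(F_j)z^j,\qquad z=\frac{q^{-6T-2}}{N_q(\varphi)},$$
and likewise $\mathcal M_q$. The input has $\delta t(x)=\langle\varphi(x),v\rangle$, so $\alpha_0:=\mathcal M_q(t)=q^{-6T-2}$.

Consider a stage that begins with $\alpha:=\mathcal M_q(g)\le q^{-2}$. With $A$ formed at $g^\circ$, the exact Taylor expansion of $s$ gives
$$\delta u_{b+1}=A\,\delta u_b+\lambda(\delta t-\mathbf SE_b),$$
$$E_b=\sum_{j\ge1}\frac{(\delta g)^j}{j!}\Big\{s^{(j)}(g^\circ)+s^{(j+1)}(g^\circ)(u_b^\circ+\delta u_b)\Big\}.$$

Each term of $E_b$ consists of one derivative of $s$ and at most $J$ other factors, and $1/(2r)+J/q=1/r$. By (4), $\|u_b^\circ\|_q\le Cq$. Lemma D.2 and parts 1 and 2 of Lemma E.1 therefore imply
$$\mathcal M_r(E_b)\le C\sum_{j\ge1}(j+1)(2\alpha)^j\big(q+\mathcal M_q(u_b)\big)\le C\alpha\big(q+\mathcal M_q(u_b)\big).$$

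By Lemma C.1, (2) and Assumption 2.2(c), the operators $A^b$ on $V$ and $A^b\mathbf S$ both have norm at most $Cq\vartheta^b$ from $L^r$ to $L^q$. Unroll the recursion and apply part 3 of Lemma E.1:
$$\mathcal M_q(u_{b+1})\le Cq\Big\{\alpha_0+\alpha q+\alpha\max_{i\le b}\mathcal M_q(u_i)\Big\}.$$Since $Cq\alpha\le1/2$, induction on $b$ gives $\mathcal M_q(u_b)\le2Cq^2(\alpha_0+\alpha)$. One stage thus multiplies $\alpha_0+\mathcal M_q(g)$ by at most $q^3$.

Initially $\mathcal M_q(g)=0$, and there are $2T$ stages. The hypothesis $\mathcal M_q(g)\le q^{6T}\alpha_0=q^{-2}$ therefore holds throughout. In particular, the coefficients $\Phi_j$ of the output satisfy $N_q(\Phi_j)\le z^{-j}$.

Regard $h\mapsto\langle a,h\rangle$ as a map into constant functions. It has norm at most $C$ on $(V,\|\cdot\|_q)$ by Lemma C.1. Part 3 of Lemma E.1 gives $\|D_j\|\le Cz^{-j}$. By (5), this is the first claim, with $\kappa_n=q^{12T+6}$.

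**The first derivative.** Within a stage, let $W_b$ be the derivative of $g+u_b$ with respect to $t$ at $\ell$. Then
$$W_{b+1}v=AW_bv+\lambda\big(v-\mathbf S[s''(g^\circ)u_b^\circ\,W_0v]\big).$$
By Lemmas C.1 and D.2, the $\mathbf S$ term has norm at most $Cr\|u_b^\circ\|_+\|W_0v\|$. Equations (2) and (4) show that one stage multiplies $1+\|W_0\|_{\rm op}$ by at most $Cr\le q$.

In the last stage, subtract the identity $\widetilde H^{-1}=A\widetilde H^{-1}+\lambda I$ and use the second bound in (4):
$$\|\Phi'(\ell)-\widetilde H^{-1}\|_{\rm op}\le C(\vartheta^B+r^2\beta)q^{2T}.$$
In that stage, Lemma C.1 gives $\|\widetilde H-H_{\bar f}\|_{\rm op}\le Cr\beta$, and both inverses are bounded. The second claim follows. $\square$

### E.3 The Upper Bound in Theorem 4.1

If $\omega_n\rho>1$, the estimate zero has error at most $L$. Assume from now on that $\omega_n\rho\le1$.

Substitute $Z_i=\ell+\widetilde Z_i$ in Algorithm 2. The binomial theorem gives
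$$\widehat f_k(x)=\langle a,\Phi(\ell)\rangle+\sum_{j=1}^{\mathcal D}U_j,\qquad U_j=\binom nj^{-1}\sum_{i_1<\dots<i_j}\langle D_j,\widetilde Z_{i_1}\otimes\dots\otimes\widetilde Z_{i_j}\rangle .$$
Summands with different index sets are orthogonal. By (1), the tensor in a summand has covariance operator of norm at most $C^j$. Using $\binom nj\ge(n/\mathcal D)^j$ and Proposition 4.3,
$$\mathbb EU_j^2\le C\left(\frac{C\mathcal D\kappa_n(\sqrt{pm}+m)}n\right)^j .$$

Our choice of $m$ gives $\sqrt{pm}/n\le2\rho$. If $m\le p$, then $m\le\sqrt{pm}$. If $m>p$, then $m\le C\sqrt n$. For $C_2$ large, the ratio in parentheses is therefore at most $\omega_n(\rho+n^{-1/2})/4\le1/2$. Summing the geometric series,
$$\mathbb E\Big(\sum_{j\ge2}U_j\Big)^2\le C\omega_n^2(\rho+n^{-1/2})^2 . \tag{6}$$

Since $\|\Phi'(\ell)\|_{\rm op}\le C$ and $\|a\|^2\le C/w$, we have $\mathbb EU_1^2\le C/(nw)$. Finally, $\langle a,\bar f\rangle=\mathbb E[f_k(X_k)\mid X_k\in\mathcal I]$, so Proposition 4.2 gives
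$$|\langle a,\Phi(\ell)\rangle-f_k(x)|\le Lw+C\rho . \tag{7}$$
We may choose $w\asymp n^{-1/3}$, because $m\ge n^{2/5}$. The bound follows. $\square$

### E.4 Proof of Theorem 4.4

We have $nw\ge n/m\to\infty$. The hypothesis then implies $\omega_n\rho\to0$ and $w=o(n^{-1/3})$. By (6) and (7), only $U_1$ contributes at the scale $(nw)^{-1/2}$.

Write $\nu=\nu_k(x)$, which is at least $c$ by (A2). By Lemma C.2 and (A3), $\mathbb E[\sigma'(\bar f)\mid I]=\nu+O(w+\rho)$ for every bin $I\subset\mathcal I$. For $h\in V$, (A2) gives
$$\langle H_{\bar f}a,h\rangle=\mathbb E[\sigma'(\bar f)h_k\mid X_k\in\mathcal I]+O(\|h\|)=\nu\langle a,h\rangle+o(w^{-1/2})\|h\| .$$
Hence $\|H_{\bar f}^{-1}a-a/\nu\|=o(w^{-1/2})$. By Proposition 4.3, the same holds with $D_1=\Phi'(\ell)^*a$ in place of $H_{\bar f}^{-1}a$. Using (1),
$$U_1=\frac1{n\nu}\sum_{i=1}^n\langle a,\widetilde Z_i\rangle+o_{\mathbb P}\big((nw)^{-1/2}\big).$$

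The variables $\langle a,Z_i\rangle=(Y_i-\frac12)a(X_i)$ are bounded by $C/w$, have bounded mean, and have second moment $(1+o(1))/(4w\mu_k(x))$. Lindeberg's theorem applies because $nw\to\infty$. $\square$

## F The Lower Bound in Theorem 4.1

Take $k=1$ and call the target point $x_*$.

For the term $n^{-1/3}$, compare $f=0$ with an $L$-Lipschitz tent of height $cn^{-1/3}$ at $x_*$. The Kullback–Leibler divergence between the two samples is $O(c^3)$. Centering changes the height by only $O(n^{-2/3})$. Le Cam's two-point inequality gives the bound.

For the second term, we may assume $2\le p\le n^{4/3}$ by setting any further components to zero. Let $m=\lceil(n^2p)^{1/5}\rceil$.

**The two hypotheses.** Under the null, the log-odds are
$$f^0(x_1)=c_0\cos(2\pi(x_1-x_*)),\qquad c_0=\min\{1,\ M/4,\ L/(4\pi)\}.$$
Let $\alpha=c_1/m$ for a small constant $c_1$. With independent uniform signs $\xi_{k,I}$, put
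$$W_\xi(x)=\alpha\sum_{k=2}^p\xi_{k,I(x_k)}\sin(2\pi mx_k),\qquad v(x)=\alpha^2\sum_{k=2}^p\sin^2(2\pi mx_k).$$
By (A1) and Assumption 2.2(b),
$$\bar v:=\mathbb Ev(X)\asymp c_1^2\rho,\qquad\operatorname{Var}v(X)\le Cp\alpha^4 .$$

Define $G(y)=\mathbb E\sigma(y+\sqrt{\bar v}\,N)$ and $\Psi=G^{-1}\circ\sigma$. The alternative log-odds are
$$f^\xi=\Psi(f^0)+W_\xi .$$
Taylor expansion gives $G=\sigma+\bar v\sigma''/2+O(\bar v^2)$ and $G'=\sigma'+O(\bar v)$. For small $c_1$, the map $\Psi$ is thus 2-Lipschitz on $[-c_0,c_0]$, where
$$\Psi(y)=y+\tfrac{\bar v}2\tanh(y/2)+O(\bar v^2).$$

Each summand of $W_\xi$ is $2\pi c_1$-Lipschitz and, by (A1), has mean $O(\alpha/m)$. Since $p\le m^2$, every $f^\xi$ satisfies Assumption 2.1 for small $c_1$.

The centered first components of $f^\xi$ and $f^0$ differ at $x_*$ by
$$\tfrac{\bar v}2\big\{\tanh(c_0/2)-\mathbb E\tanh(f^0(X_1)/2)\big\}+O(\bar v^2)\ge c\bar v. \tag{8}$$
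This difference does not depend on $\xi$.

**The hypotheses are indistinguishable.** Put
$$\Delta_\xi=\sigma(f^\xi)-\sigma(f^0),\qquad\Gamma(\xi,\xi')=\mathbb E_X\big[\Delta_\xi\Delta_{\xi'}/\sigma'(f^0)\big].$$
The $\chi^2$ divergence of the mixture alternative from the null satisfies
$$1+\chi^2=\mathbb E_{\xi,\xi'}(1+\Gamma)^n\le\mathbb E_{\xi,\xi'}e^{n\Gamma}.$$

We first bound the mean of $\Gamma$. For fixed $x$, replace the signs in $W_\xi(x)$ one at a time by standard normals. Three moments match, so this changes $\mathbb E_\xi\sigma(f^\xi(x))$ by $O(p\alpha^4)$. Changing the resulting normal variance from $v(x)$ to $\bar v$ costs $O(|v(x)-\bar v|)$, and leaves exactly $G(\Psi(f^0))=\sigma(f^0)$. Therefore
$$\mathbb E_{\xi,\xi'}\Gamma\le C\,\mathbb E_X(\mathbb E_\xi\Delta_\xi)^2\le Cp\alpha^4 .$$

Next we bound the fluctuations of $\Gamma$. Flipping $\xi_{k,I}$ or $\xi'_{k,I}$ affects the integrand only on $\{X_k\in I\}$, an event of probability $O(1/m)$. On this event, the change equals
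$$F(X)\,\alpha\sin(2\pi mX_k)+O(\alpha^2),$$
where $F$ is bounded and does not depend on $x_k$. By (A1), the sine has mean $O(1/m)$ given its bin and the other features. Hence $\Gamma$ changes by at most $Cc_1/m^3$.

The bounded differences inequality, applied to the at most $2pm$ signs, gives
$$1+\chi^2\le\exp\big\{Cnp\alpha^4+Cc_1^2n^2p/m^5\big\}\le e^{Cc_1^2}.$$
The last step uses $m^5\ge n^2p$ and $m\le n$. For small $c_1$, the total variation distance is at most $1/2$. Le Cam's inequality and (8) give the lower bound $c\rho$. $\square$

**Prediction.** For uniform features and $p\ge n^{2/3}$, take $f=W_\xi$ with $m=\lceil\sqrt p\rceil$. Flipping one sign has Kullback–Leibler divergence $O(n\alpha^2/m)=O(c_1^2)$. Assouad's lemma bounds the squared $L^2$ risk for $f$ below by $cp\alpha^2\asymp1$. This verifies that consistent prediction is impossible in this range.

## G Proofs of the Extensions

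### G.1 Proof of Corollary 4.5

We may assume $\omega_n\rho\le1$. Let $P$ be the true design. From half of the sample, form histograms of width about $(\log n/n)^{1/3}$. Project each, in supremum norm, onto the densities with $\Lambda$-Lipschitz logarithm, and let $Q$ be the product of the results.

By Bernstein's inequality, with probability at least $1-1/n$ all marginal density ratios between $P$ and $Q$ are $1+O(\varepsilon)$, where $\varepsilon=(\log n/n)^{1/3}$. We work on this event and clip the final estimate to $[-L,L]$.

Build $V$, $\mathbf S$ and $\Phi$ from $Q$. From disjoint pairs of the remaining observations, define vectors $Z$ by
$$\langle Z,h\rangle=Yh_0+\tfrac12(Y-Y')\big(h(X)-h(X')\big).$$
The variance bound in (1) still holds. The mean $\ell$ has
$$\ell_0=\mathbb EY,\qquad\ell_k(I)=\frac{P(X_k\in I)}{Q(X_k\in I)}\big(\mathbb E[Y\mid I]-\mathbb EY\big),$$
so $[\ell]\le C$.

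Let $f^P=f$, and let $f^Q$ have intercept $f_0$ and components $f_k-\mathbb E_Qf_k$. Note that $|\mathbb E_Qf_k|\le C\varepsilon\|f_k\|_2$. For $D\in\{P,Q\}$, put
$$G_k^D(y)=\mathbb E_D\,\sigma(y+f^D-f_k^D).$$

Pass from $P$ to $Q$ one feature at a time, in the expectation of $\sigma$ or of $\sigma'$. At feature $j$, the linear Taylor terms vanish by centering, and the remainders differ by $O(\varepsilon\|f_j\|_2^2)$. Summing over $j$ gives
$$|\ell_0-\mathbb E_Q\sigma(f^Q)|+\sup_y|(G_k^P-G_k^Q)'(y)|\le C\varepsilon .$$

The two functions $G_k^D(f_k^D)-G_k^D(0)$ are therefore bounded by $C(|f_k|+\|f_k\|_2)$, and differ by at most $C\varepsilon(|f_k|+\|f_k\|_2)$. Centering them and averaging over bins gives
$$\big|\ell_k(I)-(\mathbf S\sigma(f^Q))_k(I)\big|\le C\varepsilon\big(\mathbb E_Q[|f_k|\mid I]+\|f_k\|_2\big).$$
Thus $\|\ell-\mathbf S\sigma(f^Q)\|_+\le C\varepsilon$. By Lemma C.2, $\ell$ is $(\rho+\varepsilon)$-accurate for $f^Q$. The argument of Appendix E.3 applies, with an additional bias $O(\varepsilon)$. $\square$

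### G.2 Proof of Corollary 4.6

We may assume $\omega_n\sqrt d/n\le1$. Let $V$ be the space of linear functions, with $\|\cdot\|_+=\|\cdot\|$. Take $\varphi(x)=x$, $Z_i=Y_iX_i$, $\bar f=f$ and $\beta=1/n$. There are no conditions on bins or jumps.

The bounds in (1) and Lemma C.1 follow from isotropy, the fourth moment bound and Hölder's inequality. Lemma D.1 follows from $\mathbb E[h^2\mathbf 1\{|g|>z\}]\le C\|h\|^2/z$. Every $g$ of bounded norm is admissible, since $\sqrt q=o(R)$. Hence the proof of Proposition 4.2 applies.

In place of (5), conditioning on $X'$ gives
$$\|X^\top X'\|_q\le\Lambda\sqrt q\,\Big(\sum_j\|X'_j\|_q^2\Big)^{1/2}\le Cq\sqrt d .$$
Proposition 4.3 therefore holds with $\sqrt d$ in place of $\sqrt{pm}+m$.

In Appendix E.3, the bias is now $O(1/n)$ and the linear term has variance $O(1/n)$. The remaining terms have second moment $O(\omega_n^2d/n^2)$. $\square$
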